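# A sharp π/4 barrier for stationary multisplitting methods for non-Hermitian positive definite systems

Claude

*Autonomous unpublished manuscript*

**Abstract** Simple splitting methods converge for every Hermitian positive definite system $Ax=b$. We determine how far this property extends to matrices whose numerical range lies in a sector $|\arg z|\le\theta$. We consider all stationary iterations that depend rationally on the entries of $A$, without complex conjugation, and that contain no solve with $A$ itself, in a precise algebraic sense. The weighting matrices, overlaps, shifts, fixed coarse spaces and number of stored vectors are arbitrary. For every connected sparsity pattern of order at least two, one such iteration can converge for all matrices of the sector if and only if $\theta\le\pi/4$. If $\kappa$ is the condition number of the Hermitian part, the best worst-case spectral gap of such an iteration has order $\kappa^{-1}$ for $\theta<\pi/4$ and order $\kappa^{-2}$ for $\theta=\pi/4$. For wider sectors, a known bound $\|A\|_2\le\Lambda$ restores convergence. Under a uniform regularity condition and with bounded memory, it slows the iteration by a factor of order at least $\Lambda^{2-\pi/(2\theta)}$ on nearly singular test problems of fixed scale, and this exponent is attained.

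**Keywords** Parallel multisplitting iterative method · Non-Hermitian positive definite matrix · Weighting matrices · Unconditional convergence · Numerical range

**Mathematics Subject Classifications (2020)** 65F10 · 65N55 · 15A60

## 1 Introduction and preliminaries

For a large sparse linear system

$$Ax=b,\qquad A=(a_{ij})\in\mathbb C^{n\times n},\tag{1.1}$$

the parallel multisplitting method of O'Leary and White [9] takes splittings $A=M_i-N_i$ and nonnegative diagonal weighting matrices $E_i$ with $\sum_iE_i=I$, and computes

$$M_ix_i^{(k)}=N_ix^{(k-1)}+b,\quad i=1,\dots,m,\qquad x^{(k)}=\sum_{i=1}^mE_ix_i^{(k)}.$$

In the Hermitian positive definite case, some splitting methods converge unconditionally. The Gauss–Seidel method does so by the Ostrowski–Reich theorem [12], and so does the block Jacobi method with a damping factor that depends only on the number of blocks.

The non-Hermitian theory looks different. Put $H(A)=\frac12(A+A^*)$ and $S(A)=\frac12(A-A^*)$, and call $A$ positive definite if $H(A)\succ0$. The HSS and PSS methods [1, 2] converge for every such matrix, but they use $A^*$ and need global solves. Wang, Meng and Yong [13] obtained parallel methods from Hermitian splitting matrices satisfying

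$$M\succ\tfrac12\left(H(A)+S(A)^*H(A)^{-1}S(A)\right),$$

and from weights computed by residual minimization. Other sufficient conditions use extended P-regular splittings [15], a sufficiently fine coarse mesh [4], or Hermitian preconditioning of a minimal residual method [11]. It is natural to ask whether such devices are necessary. Could ordinary subdomain solves, suitably weighted and combined with earlier iterates, converge for all positive definite systems?

The closest negative results that we know concern operators given as a sum of $m$ parts. Hundsdorfer [5, 6] found restrictions on the stability sector of the Douglas scheme and of approximate factorizations, including the half-angle $\pi/(2(m-1))$. Ryu [10] and Malitsky and Tam [8] showed that $m-1$ stored vectors are necessary and sufficient for $m\ge2$ monotone parts when each resolvent is used once. In that setting additional memory removes the obstruction. Here only the assembled matrix is given, and we show that no finite amount of memory removes it.

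We call a stationary iteration *proper* if it is rational in the entries of $A$ and $\det A$ does not divide the leading form of its denominator. Section 2 shows that this class contains the classical multisplitting and Schwarz methods. Our results are as follows.

- A proper iteration that converges for all matrices with numerical range in $|\arg z|\le\theta$ exists if and only if $\theta\le\pi/4$ (Theorem 3.6).
- For these iterations, the best worst-case spectral gap has order $\kappa^{-1}$ below the critical angle and $\kappa^{-2}$ at it (Theorem 3.7).
- Beyond $\pi/4$, regular iterations of bounded size that are tuned to a norm bound $\Lambda$ lose a factor $\Lambda^{2-\pi/(2\theta)}$ on nearly singular test problems, and the exponent is sharp (Theorem 3.8).
- Beyond $\pi/4$, iterations that may use $A^*$, but are invariant under $A\mapsto e^{\mathrm i\varphi}A$ and smooth near a singular semidefinite matrix, must square the condition number (Theorem 3.9).

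For a scale-invariant one-step method the obstruction is easy to see (Example 4.1). The main difficulty is to exclude methods with memory and shifts, which can cancel it to first order (Example 4.2).

We now fix the notation. Let $\mathcal G$ be a connected undirected graph on $n\ge2$ vertices, with Laplacian matrix $L_0$. Let $\mathcal A$ be the space of complex matrices with $a_{ij}=0$ whenever $i\ne j$ are not adjacent. Tridiagonal matrices and full matrices are special cases. For $0\le\theta<\pi/2$, put

$$\Sigma_\theta=\{A\in\mathcal A:\ H(A)\succ0,\ \ |\arg x^*Ax|\le\theta\ \text{ for all }x\neq0\}.\tag{1.2}$$

Every positive definite matrix in $\mathcal A$ belongs to some $\Sigma_\theta$. It belongs to $\Sigma_{\pi/4}$ exactly when $S(A)^*H(A)^{-1}S(A)\preceq H(A)$. We write $\rho$ for the spectral radius. The *leading form* of a polynomial is its homogeneous part of highest degree. Finally,

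$$\Delta=\{\mu\in\mathbb C:\ |1-\mu|\le1\}.$$

Every nonzero point of $\Delta$ has positive real part.

Section 2 describes the algorithms, Section 3 contains the theorems and their proofs, and Section 4 gives examples in closed form.

## 2 Parallel algorithms

We first describe the general scheme to which the lower bounds apply, and then two methods that attain the bounds of Theorems 3.6–3.8.

**(I)** Let $N\ge1$, and let $T,C,G,D$ be matrices depending on $A$, of sizes $N\times N$, $N\times n$, $n\times N$ and $n\times n$.

**Algorithm 2.1** Choose $z^{(0)}\in\mathbb C^N$. For $k=1,2,\dots$, do

*Step 1.* Update the stored data: $z^{(k)}=Tz^{(k-1)}+Cb$.

*Step 2.* Form the approximation $x^{(k)}=Gz^{(k)}+Db$.

We say that the iteration *converges for $A$* if it is defined at $A$, if $\rho(T)\le1$, and if $x^{(k)}\to A^{-1}b$ for $z^{(0)}=0$ and every $b$. This is weaker than the usual requirement, which strengthens the negative results. Since $x^{(k)}=(D+\sum_{j<k}GT^jC)b$, convergence and Abel's theorem give

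$$\lim_{\lambda\downarrow1}\Phi(\lambda)=A^{-1},\qquad \Phi(\lambda)=D+G(\lambda I-T)^{-1}C.\tag{2.1}$$

The iteration is *proper* if the entries of $T,C,G,D$ are complex rational functions on $\mathcal A$ with a common denominator $q$ whose leading form is not divisible by $\det A$.

The polynomial $\det A$ is irreducible and involves every entry of the pattern (Lemma 3.5). Products of admissible denominators are therefore admissible. Hence an iteration is proper if its matrices are built, by finitely many sums and products, from the following:

- arbitrary fixed matrices, and matrices that are polynomial in the entries of $A$;
- inverses of matrices of order less than $n$ that are affine in $A$, such as shifted subdomain matrices and Galerkin coarse matrices;
- rational matrix functions that ignore at least one entry of the pattern, where different functions may ignore different entries;
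- inverses of $M_0+M(A)$, where $M_0$ is fixed and $M(A)$ is linear in $A$ and nonsingular for some singular $A\in\mathcal A$.

This covers multisplitting with Jacobi, Gauss–Seidel, SOR or AOR splittings and any fixed weights. It also covers two-stage versions with fixed inner iteration counts, and additive, multiplicative and restricted Schwarz methods with proper subdomains and fixed proper coarse spaces. Multistep acceleration with fixed coefficients preserves properness. Periodically varying parameters are included by treating one period as one step.

**(II)** Let $P_i\in\mathbb C^{n\times n_i}$, $n_i<n$, $i=1,\dots,m$, have orthonormal columns, and let their ranges span $\mathbb C^n$. For instance, $P_i$ may select the unknowns of a subdomain. Put

$$A_i=P_i^*AP_i,\qquad B=\sum_{i=1}^mP_iA_i^{-1}P_i^*,\qquad\omega=\frac1{4m}.\tag{2.2}$$

The next algorithm combines these $m$ parallel solves with the extragradient step of Korpelevich [7].

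**Algorithm 2.2** Choose $x^{(0)}$. For $k=1,2,\dots$, do

*Step 1.* Compute $y^{(k)}=x^{(k-1)}+\omega B(b-Ax^{(k-1)})$.

*Step 2.* Compute $x^{(k)}=x^{(k-1)}+\omega B(b-Ay^{(k)})$.

This iteration is proper, and its iteration matrix is

$$T=I-\omega BA+(\omega BA)^2.\tag{2.3}$$

**(III)** Let $\pi/4<\theta<\pi/2$, and suppose that a bound $\|A\|_2\le\Lambda$ is known. With principal powers, put

$$\beta=2-\frac{\pi}{2\theta}\in(0,1),\qquad B=\Lambda^{-\beta}\operatorname{diag}\left(a_{11}^{\beta-1},\dots,a_{nn}^{\beta-1}\right),\qquad\omega=\frac{\cos^2\theta}{2n}.\tag{2.4}$$

**Algorithm 2.3** Perform the steps of Algorithm 2.2 with $B$ and $\omega$ given by (2.4).

## 3 Analysis of convergence

We begin with the positive results. Their proof uses the classical enclosure of the spectrum of a product by a quotient of numerical ranges [14].

**Theorem 3.1** *Write $H=H(A)$.*

(a) *Let $\theta\le\pi/4$ and $A\in\Sigma_\theta$. Let $\eta>0$ be the smallest eigenvalue of $B_HH$, where $B_H=\sum_iP_i(P_i^*HP_i)^{-1}P_i^*$. Then Algorithm 2.2 satisfies*

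$$\rho(T)\le1-\frac{\eta\cos2\theta}{32m}-\frac{3\eta^2}{512m^2}.\tag{3.1}$$

(b) *Let $\pi/4<\theta<\pi/2$, $A\in\Sigma_\theta$ and $\|A\|_2\le\Lambda$. Then Algorithm 2.3 satisfies $\rho(T)<1$. If $A$ is also Hermitian, then*

$$\rho(T)\le1-\tfrac14\,\omega\Lambda^{-\beta}\|A\|_2^{\beta-1}\lambda_{\min}(A).\tag{3.2}$$

*Proof* Expanding gives $|1-z+z^2|^2=1-|z|^2(1-|z|^2)-2|1-z|^2\operatorname{Re}z$. Hence

$$|1-z+z^2|\le1-\tfrac14\operatorname{Re}z-\tfrac38|z|^2\qquad\text{if }\operatorname{Re}z\ge0,\ |z|\le\tfrac12.\tag{3.3}$$

Write $A=H^{1/2}(I+\mathrm iZ)H^{1/2}$, where $Z$ is Hermitian and $\|Z\|_2\le\tan\theta$. Diagonalizing $Z$ shows that, for $y\ne0$,

$$|\arg y^*A^{-1}y|\le\theta,\qquad\cos^2\theta\;y^*H^{-1}y\le\operatorname{Re}y^*A^{-1}y\le|y^*A^{-1}y|\le y^*H^{-1}y.\tag{3.4}$$

If $BAx=\zeta x$, $x\neq0$ and $y=Ax$, then

$$\zeta=\frac{y^*By}{y^*A^{-1}y}.\tag{3.5}$$

(a) Apply (3.4) to each $A_i$ and add. This shows that (3.4) remains true with $B,B_H$ in place of $A^{-1},H^{-1}$. The matrix $B_HH$ is a sum of $m$ $H$-orthogonal projections, so its eigenvalues lie in $[\eta,m]$. Therefore $|\arg\zeta|\le2\theta$ and $\eta/2\le|\zeta|\le2m$. Now (2.3) and (3.3) give (3.1).

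(b) The number $y^*By$ is nonzero, and its argument has modulus at most $(1-\beta)\theta=\pi/2-\theta$. Since $|a_{jj}|\le\Lambda$ and $H\preceq n\operatorname{diag}(H)$,

$$|y^*By|\le\sum_j\frac{|y_j|^2}{|a_{jj}|}\le y^*\operatorname{diag}(H)^{-1}y\le n\,y^*H^{-1}y.$$

Thus $\operatorname{Re}\zeta\ge0$ and $0<|\omega\zeta|\le\frac12$, and (3.3) applies. If $A$ is Hermitian, then $\zeta$ is real and at least $\Lambda^{-\beta}\|A\|_2^{\beta-1}\lambda_{\min}(A)$, which gives (3.2). □

For the negative results we study an iteration near large complex multiples of a singular matrix. Until (3.10), fix $\pi/4<\theta<\pi/2$ and put $\psi=\pi/2-\theta$.

A *test pair* consists of Hermitian matrices $L,F\in\mathcal A$ such that $L\succeq0$ is singular and $L+\tau_0F\succ0$ for some $\tau_0>0$. Such a $\tau_0$ exists whenever $F$ is positive definite on $\ker L$. By convexity, $L+\tau F\succ0$ for $0<\tau\le\tau_0$. For $r>0$ and $0<s\le t$, define

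$$A(a,w)=a(L+wF),\qquad\Omega(s,t)=\{a:\ |\arg a|<\theta,\ \ s/2<|a|<2t\},$$

$$W_a=\left\{w:\ 0<|w|<\min\{r,\ \tau_0\sin(\theta-|\arg a|)\},\ \ |\arg(aw)|<\theta\right\}.$$

For $w\in W_a$, the Hermitian parts of $e^{\pm\mathrm i\psi}A(a,w)$ are

$$\operatorname{Re}(e^{\pm\mathrm i\psi}a)\,L+\operatorname{Re}(e^{\pm\mathrm i\psi}aw)\,F.$$

Both coefficients are positive, and the second is at most $\tau_0$ times the first. These two matrices are thus positive definite, so $A(a,w)$ lies in the interior of $\Sigma_\theta$.

We call an iteration *$(d,r)$-regular on $\Omega=\Omega(s,t)$* if, for $a\in\Omega$ and $w\in W_a$, the entries of $T,C,G,D$ at $A(a,w)$ are quotients with the following properties. Their numerators and their common denominator are holomorphic in $a\in\Omega$ and polynomial of degree at most $d$ in $w$. The denominator has no zero in $\Omega\times\{|w|<r\}$. We use these quotients to extend $T,C,G,D$ holomorphically to $\Omega\times\{|w|<r\}$.

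For such an iteration and small $w$, let $\sigma(a,w)$ be the sum of those eigenvalues of $I-T(a,w)$ that tend to zero as $w\to0$, counted with multiplicity. Put

$$c(a)=\frac{\partial\sigma}{\partial w}(a,0).$$

The next two lemmas restrict the argument and the modulus of $c(a)$.

**Lemma 3.2** *Suppose that an iteration is $(d,r)$-regular on $\Omega$ and converges for all $A(a,w)$ with $a\in\Omega$, $w\in W_a$. Then $c$ is holomorphic and has no zero in $\Omega$, and $|\arg(c(a)/a)|\le\psi$.*

*Proof* The eigenvalues of $I-T(a,w)$ lie in $\Delta$ for $w\in W_a$, and by continuity also for $w=0$.

Fix $a_0\in\Omega$. Let $\nu\ge0$ be the algebraic multiplicity of the eigenvalue $0$ of $I-T(a_0,0)$, and choose $\delta>0$ so that there is no other eigenvalue in $|\mu|\le\delta$. For $(a,w)$ near $(a_0,0)$ there are exactly $\nu$ eigenvalues in $|\mu|<\delta$ and none on $|\mu|=\delta$. Their sum is holomorphic in $(a,w)$.

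On $w=0$ this sum has nonnegative real part and vanishes at $a_0$, so it vanishes for all $a$ near $a_0$. Since the eigenvalues lie in $\Delta$, each of them vanishes there. The sum is therefore $\sigma(a,w)$, and $c$ is holomorphic near $a_0$.

Suppose that $\sigma(a_0,w)$ vanishes identically in $w$. For small $w\in W_{a_0}$, all $\nu$ eigenvalues are then zero. Thus the rational function $\Phi$ has no pole in $|\lambda-1|\le\delta$, except possibly at $\lambda=1$, and (2.1) excludes a pole there. Consequently $A(a_0,w)^{-1}=\Phi(1)$ is the mean of $\Phi$ over the circle $|\lambda-1|=\delta$. This mean stays bounded as $w\to0$, which is impossible because $a_0L$ is singular.

Hence $\sigma(a_0,w)=c_pw^p+O(w^{p+1})$ with $p\ge1$ and $c_p\neq0$. Since $\operatorname{Re}\sigma\ge0$ on $W_{a_0}$, we have $\operatorname{Re}(c_pw^p)\ge0$ on a sector of opening $2\theta$. This requires $2\theta p\le\pi$, so $p=1$. Finally, $\operatorname{Re}(c(a_0)w)\ge0$ whenever $|\arg(a_0w)|<\theta$, which gives $|\arg(c(a_0)/a_0)|\le\psi$. □

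Roots of a polynomial with bounded coefficients can have very large derivatives when they nearly collide. The next lemma shows that stability on a sector excludes this for the sum of the roots at $0$. It is in the spirit of Bronshtein's theorem on hyperbolic polynomials [3], and its proof is a Newton polygon argument.

**Lemma 3.3** *There is a constant $K=K(N,d,r,\theta)$ with the following property. Let*

$$P(\mu,w)=\sum_{i=0}^N\sum_{j=0}^dp_{ij}\mu^iw^j.$$

*Suppose that the coefficient of $\mu^N$ has no zero in $|w|<r$, and that all roots of $P(\cdot,w)$ lie in $\Delta$ when $0<|w|<r$ and $|\arg w|<\theta$. Then the sum $\sigma(w)$ of the roots that tend to zero with $w$ satisfies $|\sigma'(0)|\le K$.*

*Proof* All constants below depend only on $N,d,r,\theta$. Normalize $p_{N0}=1$. The coefficient of $\mu^N$ then has modulus at most $2^d$ in $|w|<r$. For $0<w<r$ the roots have modulus at most $2$, so every polynomial $\sum_jp_{ij}w^j$ is bounded by $2^d3^N$ on $(0,r)$. By equivalence of norms, $|p_{ij}|\le K_0$ for some $K_0\ge1$.

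For $u\le0$, using only nonzero coefficients, define

$$h(u)=\max_i\left(\log|p_{i0}|+iu\right),\qquad\phi(u)=\min\left\{u,\ \min_{i,\ j\ge1}\frac{h(u)-\log|p_{ij}|-iu}{j}\right\}.$$

Then $\phi(0)\ge-\log K_0$, and

$$g_{ij}(u):=\log|p_{ij}|+iu+j\phi(u)-h(u)\le0\qquad\text{for all }i,j.\tag{3.6}$$

The half-line splits into at most $J=(N+1)((N+1)d+1)$ intervals, on each of which $h$ and $\phi$ are given by fixed terms of their definitions. The function $\phi$ is continuous, and on each interval it is affine with slope at most $N$.

*We claim that the intervals on which this slope exceeds $1$ have length at most a constant $\ell$.*

Otherwise there are admissible polynomials $P_k$ and intervals $[u_k-k,u_k+k]\subset(-\infty,0]$ of this kind. After passing to a subsequence, $h$ is given there by a fixed index $i_0$, and $\phi$ by a fixed pair $(i_1,j_1)$, with slope

$$\gamma=(i_0-i_1)/j_1>1.$$

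With $h$ and $\phi$ formed from $P_k$, put

$$Q_k(\mu,w)=e^{-h(u_k)}P_k\left(e^{u_k}\mu,\ e^{\phi(u_k)}w\right).$$

A nonzero coefficient of $\mu^iw^j$ in $Q_k$ has modulus $e^{g_{ij}(u_k)}$. On the interval, $g_{ij}$ is nonpositive and affine with slope $i+\gamma j-i_0$. Therefore

$$g_{ij}(u_k)\le-k\,|i+\gamma j-i_0|,\qquad g_{i_00}(u_k)=g_{i_1j_1}(u_k)=0.$$

A subsequence of $Q_k$ thus converges to a polynomial $Q$ all of whose monomials satisfy $i+\gamma j=i_0$. Both $\mu^{i_0}$ and $\mu^{i_1}w^{j_1}$ occur in $Q$. Since $\phi(u_k)\le u_k\to-\infty$, Hurwitz's theorem gives

$$Q(\mu,w)\ne0\qquad\text{if }\operatorname{Re}\mu<0,\ w\neq0,\ |\arg w|<\theta.\tag{3.7}$$

The polynomial $Q(1,w)$ is nonconstant and has a nonzero constant term, so it has a root $w_0\ne0$. By the form of the monomials,

$$Q(e^{\mathrm iy},e^{\mathrm i\gamma y}w_0)=0\qquad\text{for all real }y.$$

Write $\gamma=e_1/e_2$ with coprime positive integers, so that $e_1\ge2$. As $y$ ranges over $(\pi/2,3\pi/2)+2\pi\mathbb Z$, the angle $\gamma y$ covers an open arc of length $e_1\pi/e_2\ge2\pi/e_2$ and all its translates by multiples of $2\pi/e_2$. These arcs cover the circle except for finitely many points. Some such $y$ therefore has $|\arg(e^{\mathrm i\gamma y}w_0)|<\theta$, contrary to (3.7). This proves the claim.

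It follows that $\phi(0)-\phi(u)\le|u|+JN\ell$. Hence $\phi(u)\ge u-\log K$ with $K=K_0e^{JN\ell}$, and (3.6) gives

$$|p_{i1}|e^{iu}\le Ke^{h(u)-u}.\tag{3.8}$$

Let $\nu$ be the least index with $p_{\nu0}\ne0$. If $\nu=0$, then $\sigma=0$. Otherwise, for very negative $u$ we have $h(u)=\log|p_{\nu0}|+\nu u$. Thus (3.8) shows that $p_{i1}=0$ for $i<\nu-1$ and that $|p_{\nu-1,1}|\le K|p_{\nu0}|$.

On a small circle about $0$ we have $\sigma(w)=\frac1{2\pi\mathrm i}\oint\mu P_\mu/P\,d\mu$. Differentiating and integrating by parts, we obtain

$$\sigma'(0)=-\frac1{2\pi\mathrm i}\oint\frac{P_w(\mu,0)}{P(\mu,0)}\,d\mu=-\frac{p_{\nu-1,1}}{p_{\nu0}}.$$

This proves the lemma. □

We also need a form of the Schwarz lemma for truncated sectors.

**Lemma 3.4** *If $f$ is holomorphic and nonzero on $\Omega(s,t)$ and $|\arg f|\le\psi$, then*

$$|f(s)|\le e^{12\psi}(t/s)^{\psi/\theta}|f(t)|.\tag{3.9}$$

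*Proof* Write $\log f(e^{x+\mathrm iy})=U+\mathrm iV$ with $|V|\le\psi$, on the rectangle $\log(s/2)<x<\log(2t)$, $|y|<\theta$. For $\theta'<\theta$, let $\bar U(x)$ be the mean of $U(x,y)$ over $|y|<\theta'$. Since $U_x=V_y$, we have $|\bar U'|\le\psi/\theta'$.

Let $x=\log s$ or $x=\log t$. The distance from $(x,y)$ to the boundary is at least $(\theta-|y|)/3$. The gradient estimate for the harmonic function $V$ gives $|U_y|\le6\psi/(\theta-|y|)$, and so

$$|U(x,y)-U(x,0)|\le6\psi\log\frac{\theta}{\theta-|y|}.$$

Averaging gives $|\bar U(x)-U(x,0)|\le6\psi$. Combining these estimates and letting $\theta'\to\theta$ proves (3.9). □

We now combine the three lemmas under the hypotheses of Lemma 3.2, with $\Omega=\Omega(s,t)$. Let $q(a,w)$ be the common denominator. Lemma 3.3 applies to

$$P(\mu,w)=q(t,w)^N\det\left(\mu I-I+T(t,w)\right),$$

with degree bound $Nd$ and radius $\min\{r,\tau_0\sin\theta\}$. It bounds $|c(t)|$ independently of $t$. Apply Lemma 3.4 to $f(a)=c(a)/a$. Since $1-\psi/\theta=\beta$, we get the central estimate

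$$0<|c(s)|\le K_1\,(s/t)^{\beta},\qquad K_1=K_1(N,d,r,\theta,\tau_0).\tag{3.10}$$

It remains to find a test pair for a given proper iteration. The irreducibility statement below is a classical fact due to Frobenius.

**Lemma 3.5** *The polynomial $\det A$ on $\mathcal A$ involves every entry of the pattern and is irreducible. If it does not divide a polynomial $g$, then there are singular matrices $L\succeq0$ in $\mathcal A$, arbitrarily close to $L_0$, with $g(L)\ne0$.*

*Proof* The determinant contains the product of the diagonal entries and, for each edge $\{i,j\}$, the monomial $a_{ij}a_{ji}\prod_{l\ne i,j}a_{ll}$. It is homogeneous of degree one in each row and each column. In a factorization, the variables of any one row or column therefore occur in only one factor. The entry $a_{ij}$ ties row $i$ to column $j$. Since the diagonal is present and $\mathcal G$ is connected, one factor contains all the variables.

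Zero is a simple eigenvalue of $L_0$. For $X\in\mathcal A$ near $L_0$, let $\lambda(X)$ be the eigenvalue near zero, which is holomorphic in $X$. For Hermitian $X$, the matrix $X-\lambda(X)I$ is singular and positive semidefinite.

If the last assertion failed, the holomorphic function $g(X-\lambda(X)I)$ would vanish for all Hermitian $X\in\mathcal A$ near $L_0$. The Hermitian matrices are a real form of $\mathcal A$, so this function would vanish identically near $L_0$. Then $g$ would vanish on a nonempty open part of the irreducible hypersurface $\det A=0$, and hence on all of it. By the Nullstellensatz, $\det A$ would divide $g$. □

**Theorem 3.6** *Let $0\le\theta<\pi/2$.*

(a) *A proper iteration that converges for every $A\in\Sigma_\theta$ exists if and only if $\theta\le\pi/4$. For $\theta>\pi/4$, every proper iteration fails on a normal matrix in $\Sigma_\theta$.*

(b) *Fix an edge $\{j,l\}$ of $\mathcal G$. Allow the numerators of a proper iteration to be polynomials in the entries of $A$ and in finitely many further functions, each holomorphic in the interior of $\Sigma_\theta$ and independent of $a_{jl}$ and $a_{lj}$. For $\theta>\pi/4$, no such iteration converges for every $A\in\Sigma_\theta$.*

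*Proof* (a) For $\theta\le\pi/4$, use Algorithm 2.2 and Theorem 3.1.

Let $\theta>\pi/4$, and let $g$ be the leading form of the denominator $q$. Choose $L$ by Lemma 3.5 and take $F=I$. As $|a|\to\infty$,

$$a^{-\deg q}\,q(A(a,w))\longrightarrow g(L+wF)$$

uniformly for bounded $w$. Since $g(L)\ne0$, there are $r,s>0$ such that $q(A(a,w))\neq0$ for $|a|>s/2$ and $|w|<r$. The iteration is thus $(d,r)$-regular on $\Omega(s,t)$ for every $t\ge s$, with $d$ and $r$ independent of $t$.

If it converged for all the normal matrices $a(L+wI)$ in $\Sigma_\theta$, then (3.10) would hold for every $t$. The number $c(s)$ does not depend on $t$, and $\beta>0$. Letting $t\to\infty$ gives a contradiction.

(b) Let $F$ have entries $1$ in positions $(j,l)$ and $(l,j)$ and zeros elsewhere. For $L$ close to $L_0$, the kernel of $L$ is spanned by a vector close to $(1,\dots,1)^T$, so $(L,F)$ is a test pair. At $A(a,w)$ with $w\in W_a$, each additional function is independent of $w$ and holomorphic in $a$. The iteration is again regular, and the same argument applies. □

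Part (b) allows arbitrary holomorphic local rules, such as square roots or exponentials of subdomain matrices, provided that some edge lies in no subdomain.

**Remark** The restrictions in Theorem 3.6(a) cannot be dropped.

- The iteration $x^{(k)}=(I+A)^{-1}(x^{(k-1)}+b)$ converges for every positive definite $A$. Its denominator has leading form $\det A$, so it is not proper.
- Replace $B$ by $B_H$ in Algorithm 2.2 and take $\omega=\cos^2\theta/(2m)$. By (3.3)–(3.5), the method converges on $\Sigma_\theta$ for any $\theta<\pi/2$. It uses complex conjugates.
- Richardson's iteration with step $1/k$ converges for every positive definite $A$, but it is not stationary.

The Hermitian splittings and the computed weights of [13] both lie outside the proper class. Theorem 3.6 shows that some departure from this class is necessary.

Next we show that the rate (3.1) has the best possible order. For an iteration that converges on $\Sigma_\theta$, define its worst-case spectral gap by

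$$\Gamma(\kappa)=\inf\{1-\rho(T(A)):\ A\in\Sigma_\theta,\ \operatorname{cond}_2H(A)\le\kappa\}.$$

**Theorem 3.7** *Let $0\le\theta\le\pi/4$. For every proper iteration that converges on $\Sigma_\theta$ there is a constant $K$ such that, for all large $\kappa$,*

$$\Gamma(\kappa)\le K\left(\frac{\cos2\theta}{\kappa}+\frac1{\kappa^2}\right).\tag{3.11}$$

*Algorithm 2.2 satisfies the reverse inequality with a positive constant depending only on $P_1,\dots,P_m$.*

*Proof* We have $B_H\succeq\|H\|_2^{-1}\sum_iP_iP_i^*$, so $\eta\ge\lambda_{\min}(\sum_iP_iP_i^*)/\kappa$. The last assertion now follows from (3.1).

For (3.11), choose $L\neq0$ and $F=I$ as in the proof of Theorem 3.6(a), and put $\xi=1/a$. Each coefficient of the characteristic polynomial of $I-T(A(a,w))$ has the form

$$\frac{f_1(\xi,w)}{\xi^ef_2(\xi,w)},$$

where $f_1,f_2$ are polynomials, $f_2(0,0)\ne0$, and $e\ge0$ is minimal. For small positive $\xi$ and $w$, the matrix $A(a,w)$ is Hermitian positive definite, so the coefficient is bounded by $3^N$. If $e>0$, this forces $f_1(0,w)\equiv0$, contrary to minimality. The characteristic polynomial therefore extends holomorphically to a neighborhood of $(\xi,w)=(0,0)$.

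For small $\xi>0$ and $w=0$ it has the root $0$. Otherwise (2.1) would keep $A(a,w)^{-1}$ bounded as $w\downarrow0$. By continuity, $0$ is also a root at $(0,0)$. Let $\tilde\sigma(\xi,w)$ be the sum of the roots that tend to zero as $(\xi,w)\to(0,0)$. It is holomorphic and vanishes at the origin.

Take $\xi_\pm=\tau^2e^{\pm\mathrm i\theta}$ and $w_\pm=\tau e^{\pm2\mathrm i\theta}$. The corresponding matrices

$$A_\pm=\tau^{-2}\left(e^{\mp\mathrm i\theta}L+\tau e^{\pm\mathrm i\theta}I\right)$$

lie in $\Sigma_\theta$, and $\operatorname{cond}_2H(A_\pm)=1+\|L\|_2/\tau$. Moreover,

$$\tilde\sigma(\xi_+,w_+)+\tilde\sigma(\xi_-,w_-)=2\tilde\sigma_w(0,0)\,\tau\cos2\theta+O(\tau^2).$$

Each root $\mu$ in these sums has $\operatorname{Re}\mu\ge0$, and $1-\rho(T)\le\operatorname{Re}\mu$ for the corresponding matrix. Taking $\tau=\|L\|_2/(\kappa-1)$ proves (3.11). □

The barrier uses matrices of unbounded norm. The next theorem measures what remains of it when a norm bound is known.

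**Theorem 3.8** *Let $\pi/4<\theta<\pi/2$, $\beta=2-\pi/(2\theta)$, $\Lambda\ge1$ and $0<r\le1$. Let $(L,F)$ be a test pair with $\|L\|_2+\|F\|_2\le\frac12$. Suppose that an iteration is $(d,r)$-regular on $\Omega(1,\Lambda)$ and converges for all $A\in\Sigma_\theta$ with $\|A\|_2\le\Lambda$. Then*

$$\limsup_{\tau\downarrow0}\frac{1-\rho(T(L+\tau F))}{\tau}\le K_1\Lambda^{-\beta},\tag{3.12}$$

*where $K_1$ depends only on $N,d,r,\theta,\tau_0$.*

*If $L$ and $F$ are positive multiples of the Laplacian and adjacency matrices of $\mathcal G$, then Algorithm 2.3 satisfies the hypotheses with $N=n$ and $d=2$. For it, the corresponding lower limit is at least $K_2\Lambda^{-\beta}$, with $K_2>0$ independent of $\Lambda$.*

*Proof* We have $\|A(a,w)\|_2\le\Lambda$ for $a\in\Omega(1,\Lambda)$ and $w\in W_a$, so (3.10) applies with $s=1$, $t=\Lambda$. The sum $\sigma(1,\tau)$ is nonempty, and its terms have nonnegative real parts. Hence

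$$1-\rho(T(L+\tau F))\le\operatorname{Re}\sigma(1,\tau)\le|c(1)|\tau+O(\tau^2),$$

which proves (3.12).

For the stated pair, $F$ has zero diagonal and $L$ has positive diagonal. The matrix $B$ in (2.4) is then holomorphic in $a$ and independent of $w$, so Algorithm 2.3 is $(2,r)$-regular. The remaining assertions follow from Theorem 3.1(b) and the inequality $\lambda_{\min}(L+\tau F)\ge(\tau/\tau_0)\lambda_{\min}(L+\tau_0F)$ for $0<\tau\le\tau_0$. □

The coefficients of the iteration in Theorem 3.8 may depend on $\Lambda$ in any way. For example, if $P_i^*LP_i\succ0$, then solves with $\alpha I+A_i$ are regular with a radius $r$ that is independent of $\Lambda$ and of the shift $\alpha\ge0$.

Finally we admit complex conjugation. The methods of Kaczmarz and Cimmino converge without any sector condition, and their iteration matrices do not change when $A$ is multiplied by $e^{\mathrm i\varphi}$. Like all methods based on the normal equations, they square the condition number. Beyond $\pi/4$, every smooth convergent method with this invariance does the same.

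**Theorem 3.9** *Let $\pi/4<\theta<\pi/2$, and let $L\in\mathcal A$ be singular and positive semidefinite. Suppose that $T,C,G,D$ are twice continuously differentiable near $L$ as functions of the real and imaginary parts of $A$, and that $T(e^{\mathrm i\varphi}A)=T(A)$ for all real $\varphi$. If the iteration converges on $\Sigma_\theta$, then*

$$\rho(T(L+\tau I))\ge1-O(\tau^2)\qquad\text{as }\tau\downarrow0.$$

*Proof* By (2.1), $1$ is an eigenvalue of $T(L)$, since otherwise $(L+\tau I)^{-1}$ would stay bounded. Let $\sigma(w)$ be the sum of the eigenvalues of $I-T(L+wI)$ that tend to zero with $w$. By its contour integral representation, it is twice continuously differentiable in $\operatorname{Re}w$ and $\operatorname{Im}w$.

If $w=\tau e^{\mathrm i\varphi}$ with $|\varphi|\le2\theta$, then $e^{-\mathrm i\varphi/2}(L+wI)\in\Sigma_\theta$. The invariance gives $\operatorname{Re}\sigma(w)\ge0$ for small $\tau$. The differential of $\operatorname{Re}\sigma$ at $0$ is thus a real linear form that is nonnegative on a sector of opening $4\theta>\pi$, so it is zero. Therefore $1-\rho(T(L+\tau I))\le\operatorname{Re}\sigma(\tau)=O(\tau^2)$. □

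## 4 Examples

In the first two examples, $\theta>\pi/4$ and

$$A=a\begin{pmatrix}1&w-1\\w-1&1\end{pmatrix},\qquad B=\operatorname{diag}(A)^{-1}=a^{-1}I.\tag{4.1}$$

The matrix $A$ is normal, with eigenvalues $aw$ and $a(2-w)$. The eigenvalues of $BA$ are $w$ and $2-w$.

**Example 4.1** Choose $\pi/2<\varphi<2\theta$, and put $a=e^{-\mathrm i\varphi/2}$ and $w=\tau e^{\mathrm i\varphi}$. For small $\tau>0$ we have $A\in\Sigma_\theta$, but $\operatorname{Re}w<0$. Each eigenvalue in Table 1 then has modulus greater than one, for any fixed $\omega>0$ and all small $\tau$. The local solve doubles the sector angle, which is where the value $\pi/4$ comes from.

**Table 1** An eigenvalue of the iteration matrix for (4.1)

| Method | Damped Jacobi | Gauss–Seidel | Algorithm 2.2 |
|---|---|---|---|
| Eigenvalue | $1-\omega w$ | $(1-w)^2$ | $1-\omega w+\omega^2w^2$ |

**Example 4.2** Consider the proper two-step method

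$$x^{(k+1)}=x^{(k)}+(I-B)(x^{(k)}-x^{(k-1)})+B(b-Ax^{(k)}).$$

On the mode $(1,1)^T$, its eigenvalues $1-\mu$ satisfy

$$\mu^2-(a^{-1}+w)\mu+w=0.$$

For fixed $a$ and $w\to0$, the roots are $aw+O(w^2)$ and $a^{-1}+O(w)$. The extra stored vector has removed the doubling of the angle, so the argument of Example 4.1 no longer applies.

However, the small root now has slope $a$, which is unbounded, and Lemma 3.3 shows that stability must fail. Indeed, fix a small $w$ with $0<\arg w<\theta$ and let $a\to+\infty$. The roots tend to $\pm\mathrm i\sqrt w+O(w)$, and one of them has negative real part.

**Example 4.3** The barrier also affects real nonsymmetric systems with two unknowns per node. Replace every entry $u+\mathrm iv$ of a complex matrix $A$ by the block

$$\begin{pmatrix}u&-v\\v&u\end{pmatrix}.$$

The resulting real matrix is unitarily similar to $A\oplus\bar A$, so its numerical range lies in the same sector. The replacement commutes with sums, real multiples, products and inverses. Consider any block method built from these operations on the $2\times2$ blocks, without transposition, whose scalar version is proper. By Theorem 3.6, for each $\theta>\pi/4$ it fails on a real positive definite matrix of order $2n$ with numerical range in $|\arg z|\le\theta$.
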